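# The exact complexity of bilevel and multilevel quadratic programs with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the complexity of the linearly constrained quadratic bilevel program whose second level is a nonconvex quadratic program solved to global optimality. For rational data, deciding exactly whether the leader can reach a given value is complete for $\exists\mathbb R^{\mathrm{NP}}$, the existential theory of the reals with an NP oracle. More generally, we classify the optimistic problem with linear constraints for every fixed number of levels and every assignment of linear, convex quadratic or general quadratic objective functions to the levels. The upper bounds rest on a test that decides global optimality of a real point by polynomially many arithmetic operations and two Boolean oracle queries.

**Keywords** Bilevel programming · Multilevel programming · Nonconvex quadratic programming · Global optimization · Existential theory of the reals · Polynomial hierarchy

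## 1 Introduction

We call a follower global if it must answer each decision of the leader with a global minimizer of its own problem. This article is concerned with the bilevel program with a global quadratic follower,

$$\min\ f(x,y)\quad\text{s.t.}\quad (x,y)\in Z,\ \ y\in S(x), \tag{1}$$

where $f$ is quadratic, $Z$ is a polyhedron, and $S(x)$ is the set of global solutions of

$$\min_y\ y^TPx+\tfrac12y^TQy+q^Ty\quad\text{s.t.}\quad Dx+Ey+d\le0. \tag{2}$$

The matrix $Q$ may be indefinite.

Problem (1) is the case $k=2$ of the following $k$-level program. Player $i$ controls the block $z_i$ of $z=(z_1,\dots,z_k)\in\mathbb R^n$. It has a polyhedron $Z_i\subset\mathbb R^n$ and an objective function $f_i$ of degree at most two. Starting from $S_{k+1}:=\mathbb R^n$, put

$$\begin{aligned}F_i&:=S_{i+1}\cap Z_i,\\ S_i&:=\{z\in F_i:\ f_i(z)\le f_i(z')\text{ for all }z'\in F_i\text{ with }z'_1=z_1,\dots,z'_{i-1}=z_{i-1}\}.\end{aligned} \tag{3}$$

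This is the usual optimistic convention. The *threshold problem* asks whether some $z\in F_1$ satisfies $f_1(z)\le\alpha$. We assume that $k\ge2$ is fixed and that all data are rational. The polyhedra may be unbounded.

Le Thi, Pham Dinh, Nguyen Canh and Nguyen Van Thoai [10] used DC programming and branch and bound for the variant of (1) in which $S(x)$ is replaced by the Karush-Kuhn-Tucker (KKT) set of (2). They left the global follower for future work. For quadratic $f$ their variant is NP-complete, since guessing the complementarity pattern leaves a quadratic program [21]. We ask how much harder (1) is, and which kinds of reformulation it can have.

For linear objective functions the answer is known. Jeroslow [11] proved that the $k$-level problem is $\Sigma^p_{k-1}$-hard. Matching upper bounds are due to Buchheim [5] for $k=2$ and to Sugishita and Carvalho [18] in general. Integer linear bilevel programming is $\Sigma_2^p$-complete [11,19], and an algorithm for nonconvex quadratic integer followers is given in [20]. Bolte et al. [4] proved $\Sigma_2^p$-hardness of continuous polynomial bilevel programs. The definition of (1) places it only in the second level $\Sigma_2\mathbb R$ of the real polynomial hierarchy, and we know of no matching bounds in the literature.

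In this article we classify the quadratic problems. Restrict each player to one of three nested types of objective function: *linear*, *convex* quadratic, or *general* quadratic. The *critical level* $j$ is the largest index of a player whose type is not linear, where player $k$ is disregarded if its type is convex. If there is no such player, put $j=1$. We prove (Theorem 9) that for $j\ge2$ the threshold problem is complete for

$$\Sigma_{j-1}\mathbb R^{\Sigma^p_b},\qquad b=\max\{1,k-j\}.$$

This class is defined by $j-1$ alternating real quantifiers and a Boolean oracle in $\Sigma_b^p$. For $j=1$ the problem is $\Sigma^p_{k-1}$-complete. Thus the players above the critical level act as real quantifiers, while the remaining ones have only Boolean power.

| Levels | Objective functions | Complete for |
|---|---|---|
| $k=2$ | general, that is, Problem (1) | $\exists\mathbb R^{\mathrm{NP}}$ |
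| $k\ge2$ | general | $\Sigma_{k-1}\mathbb R^{\mathrm{NP}}$ |
| $k\ge3$ | convex | $\Sigma_{k-2}\mathbb R^{\mathrm{NP}}$ |
| $k\ge2$ | linear | $\Sigma^p_{k-1}$ (known [5,11,18]) |

Real classes with oracles are studied in [9,13]. We are not aware of earlier natural complete problems for the classes obtained here.

The proofs use several earlier ideas. Fournier and Koiran [7] showed that quantified *linear* conditions on real inputs can be delegated to a Boolean oracle. We bring the global optimality of a quadratic player into that setting by a parametric form of Vavasis' argument [21], and then apply the rounding of Frank and Tardos [8] in a lifted space. For the lower bounds we need an oracle version of the bounded normal forms of Schaefer and Štefankovič [16], which we prove in full.

Section 2 recalls the complexity classes and the results that we quote. Section 3 contains the optimality test and the upper bounds. The lower bounds and the classification are established in Sect. 4. Two examples follow in Sect. 5, and the last section concludes.

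## 2 Real and Boolean quantifiers

We collect here the background needed later. A rational object is called *short* if its encoding length is bounded by a polynomial in the size of the data. The symbol $\|\cdot\|$ denotes the maximum norm, and signs take values in $\{-,0,+\}$. Reductions are polynomial-time many-one reductions on Turing machines.

### 2.1 The complexity classes

A *real machine* is a Blum-Shub-Smale machine [3] without real constants. It performs arithmetic operations and comparisons at unit cost. It may have an oracle, to which it submits bit strings only.

For fixed $a,b\ge1$, a language $L$ belongs to $\Sigma_a\mathbb R^{\Sigma_b^p}$ if there is a polynomial-time real machine $\mathcal M$ with an oracle in $\Sigma_b^p$ such that

$$I\in L\iff\exists u_1\,\forall u_2\cdots\mathsf Qu_a:\ \mathcal M\text{ accepts }(I,u_1,\dots,u_a). \tag{4}$$

The quantifiers alternate, and the $u_i$ are real vectors of polynomial length. Without the oracle one obtains $\Sigma_a\mathbb R$. Solvability of polynomial systems over the reals is complete for $\exists\mathbb R=\Sigma_1\mathbb R$ [3,6].

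The class $\exists\mathbb R^{\mathrm{NP}}$ is the case $a=b=1$. It contains both $\exists\mathbb R$ and $\Sigma_2^p$. Although $\exists\mathbb R$ has recently been placed in the counting hierarchy (see e.g. [14]), it is not known to lie in $\Sigma_2^p$ or to contain coNP.

Given $\mathcal M$ and $I$, one can construct in polynomial time a nonnegative integer polynomial $p_0$ of degree at most four and a circuit $\Gamma$ of NAND gates such that

$$\mathcal M\text{ accepts }(I,u)\iff\exists u'\ \exists\beta\in\Psi:\ p_0(u,u',\beta)\le0. \tag{5}$$

Here $u'$ is real, and $\Psi$ is a nonempty set of the form

$$\Psi=\{\beta\in\{0,1\}^m:\ \forall\gamma_1\exists\gamma_2\cdots\mathsf Q\gamma_b\ \ \Gamma(\beta,\gamma)=1\}, \tag{6}$$

with Boolean blocks $\gamma_i$.

Indeed, let $\beta$ list the queries, their answers, and for each positive answer a witness for the leading existential quantifier. Correctness of this list is a $\Pi_b^p$ property, which gives $\Gamma$. A real machine without oracle can check that $\mathcal M$, given these answers, asks these queries and accepts. By the real Cook-Levin theorem [3,6], this check amounts to the solvability in $u'$ of a system of quadratic equations. Let $p_0$ be the sum of their squares. To make $\Psi$ nonempty, add a bit $\beta_0$, admit every $\beta$ with $\beta_0=0$, and add $(1-\beta_0)^2$ to $p_0$.

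### 2.2 Linear formulas

A *linear formula* is a first-order formula over the reals whose atoms are linear inequalities with rational coefficients. It is $\Sigma_b$ if it has $b$ alternating quantifier blocks, the first being existential.

Two points $z,z'\in\mathbb R^n$ lie in the same *$K$-cell* if $c^T(1,z)$ and $c^T(1,z')$ have the same sign for every integer vector $c$ with $\|c\|_1\le K$. A cell is convex and open in its affine hull. For fixed $b$ we use two standard facts.

**(L1)** A set defined by a linear formula with at most $b$ blocks is a union of $K$-cells for a short $K$.

**(L2)** The truth of $\Sigma_b$ linear sentences is decidable in $\Sigma_b^p$ (Sontag [17]).

For (L1), note that complements of unions of cells are unions of cells. By Motzkin's transposition theorem, the projection of a cell is described by the nonnegative combinations of its inequalities in which the eliminated variables cancel. The extreme combinations suffice, and their multipliers can be taken to be subdeterminants. Hence each block increases $\log K$ only polynomially.

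### 2.3 Polynomial formulas

Call a first-order formula over the reals *tame* if it has a bounded number of quantifier blocks, polynomially many variables and distinct atoms, and atoms of degree at most two with short coefficients. Its Boolean part may be arbitrarily long. In particular, the condition $\beta\in\Psi$ is tame.

By quantifier elimination [1, Theorem 14.16], a tame formula is equivalent to a quantifier-free one whose integer polynomials have degrees and coefficient bit lengths at most $N=2^{\mathrm{poly}}$. This has two consequences.

**(T1)** If a tame formula without parameters defines an interval, then every finite nonzero endpoint has absolute value strictly between $1/B$ and $B$, where $B=2^{2^{\mathrm{poly}}}$.

**(T2)** Suppose that, for some real values of its parameters, a tame formula defines the graph of a nondecreasing function $\rho:[1,\infty)\to\mathbb R$. Then $\rho(r)\le Cr^N$ for all $r\ge1$. The constant $C$ depends on the parameters, but $N$ does not.

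Both follow from Cauchy's root bound. For (T2), the graph has empty interior, so each of its points is a zero of one of finitely many nonzero polynomials in $(r,\rho)$ of degree at most $N$. This gives the estimate for large $r$, and monotonicity gives it for the remaining $r$.

We take $N$ and $\log_2B$ to be powers of two. Then $r^N$ and $B$ are computed by polynomially many squarings.

## 3 A Boolean oracle for the quadratic player

In this section we show that global optimality in a parametric quadratic program is determined by the signs of short linear forms in the monomials of degree at most two. These signs can be handed to a Boolean oracle. For $F\subset\mathbb R^n$ and a splitting $z=(x,y)$, write $F_x:=\{y:(x,y)\in F\}$.

### 3.1 Affine decision rules

**Lemma 1** *Let $F\subset\mathbb R^n$ be a union of $K$-cells with compact fibres $F_x$, and let $f,h$ be rational quadratic functions. There is a number $\ell$, polynomial in $n$, $\log K$ and the sizes of $f,h$, with the following property. For every real $x$ with $F_x\ne\emptyset$, there is a rational matrix $T$ of encoding length at most $\ell$ such that $y=T(1,x)$ minimizes $(f(x,\cdot),h(x,\cdot))$ lexicographically on $F_x$.*

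*Proof* Consider an affine space $A=\{z:G(1,z)=0\}$ with $G$ short, and let $G_y$ consist of the columns belonging to $y$. Define

$$A^f:=\{(x,y)\in A:\ \nabla_yf(x,y)\perp\ker G_y\}.$$

This set is again given by short linear equations. Its fibre over $x$ contains every local minimizer of $f(x,\cdot)$ on $A_x$. Moreover, $f$ is constant on that fibre, because any two of its points satisfy

$$f(x,y')-f(x,y)=\tfrac12\big(\nabla_yf(x,y')+\nabla_yf(x,y)\big)^T(y'-y)=0.$$

Now fix $x$. Among the lexicographic minimizers choose $y$ so that $(x,y)$ satisfies as many equations $c^T(1,z)=0$ as possible, with $c$ integer and $\|c\|_1\le K$. Let $\sigma\subset F$ be its cell and $A$ the affine hull of $\sigma$. At most $n$ of these equations suffice to describe $A$.

Since $\sigma_x$ is open in $A_x$, we have $y\in(A^f)_x$. The set $\sigma_x\cap(A^f)_x$ is open in $(A^f)_x$ and consists of minimizers of $f(x,\cdot)$. Hence $y\in A'_x$, where $A':=(A^f)^h$. Both $f$ and $h$ are constant on $A'_x$.

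Suppose that $A'_x$ contains a line through $y$. This line meets $\sigma_x$ in a bounded open interval. An endpoint of the interval lies in the closed set $F_x$ and is a lexicographic minimizer. It satisfies all the equations of $\sigma$ and at least one more, which contradicts the choice of $y$.

Thus $A'_x=\{y\}$. Cramer's rule, applied to the short equations of $A'$, gives $y=T(1,x)$ with $T$ short. □

### 3.2 Rounding that preserves signs

The next lemma is the algorithm of Frank and Tardos [8]. We give the proof because the input is real and because we also need the number $\delta$.

**Lemma 2** *Given $0\ne w\in\mathbb R^m$ and an integer $K\ge1$, a real machine without oracle computes, in time polynomial in $m$ and $\log K$, a vector $\tilde w\in\mathbb Z^m$ in binary and a real $\delta>0$ with the following properties. For all $c\in\mathbb Z^m$ with $\|c\|_1\le K$, the numbers $c^T\tilde w$ and $c^Tw$ have the same sign, and $|c^Tw|\ge\delta$ unless $c^Tw=0$.*

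*Proof* Put $\varepsilon:=1/(4K)$ and $H:=2^{m^2}\varepsilon^{-m}$. For rational $\omega\in\mathbb Q^m$, the algorithm of [12, Proposition 1.39] finds in polynomial time an integer $q\in[1,H]$ and $p\in\mathbb Z^m$ with $\|q\omega-p\|\le\varepsilon$.

Start with $w^1:=w/\|w\|$. Given $w^i$ of norm one, find by bisection a short $\omega$ with $\|\omega-w^i\|\le\varepsilon/H$, and compute the corresponding $q_i,p^i$. Then

$$r^i:=q_iw^i-p^i\quad\text{satisfies}\quad\|r^i\|\le1/(2K).$$

Stop if $r^i=0$. Otherwise put $w^{i+1}:=r^i/\|r^i\|$.

Wherever $w^i$ has an entry $0$ or $\pm1$, the entry of $r^i$ is an integer and hence zero. The support therefore shrinks, and the process stops after $e\le m$ rounds. Also $\|p^i\|\le H$.

Since $|c^Tr^i|\le1/2$, the sign of $c^Tw$ is that of the first nonzero number among $c^Tp^1,\dots,c^Tp^e$. It is zero if they all vanish. The same rule gives the sign of $c^T\tilde w$ for

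$$\tilde w:=\sum_{i=1}^e(KH+1)^{e-i}p^i.$$

Finally, put $\kappa_i:=\|w\|\prod_{l<i}\|r^l\|/q_l$, a decreasing sequence. If $i$ is the first index with $c^Tp^i\ne0$, then $|c^Tw|=\kappa_i|c^Tw^i|\ge\kappa_i/(2H)$. So we can take $\delta:=\kappa_e/(2H)$. □

### 3.3 The optimality test

Let $\Lambda(z)$ denote the vector of all monomials in $z$ of degree at most two, including the monomial $1$.

**Proposition 3** *Fix $b\ge1$. Let $F\subset\mathbb R^n$ be given by a $\Sigma_b$ linear formula, and let $f$ be a rational quadratic function. Given these data and a real point $z=(x,y)$, a polynomial-time real machine decides, with two queries to a $\Sigma_b^p$ oracle, whether $y$ is a global minimizer of $f(x,\cdot)$ on $F_x$.*

*Proof* The fibres of $F$ need not be closed or bounded. We therefore introduce a scalar parameter $M$ and the set

$$F^*:=\{(x,M,y):\ \forall\eta>0\ \exists y'\ [\,(x,y')\in F,\ \|y'\|\le M,\ \|y'-y\|\le\eta\,]\}.$$

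Its fibres over $(x,M)$ are compact. By (L1), both $F$ and $F^*$ are unions of $K$-cells for a short $K$.

Membership of a rational point in $F$ is in $\Sigma_b^p$ by (L2). The same is true for $F^*$. Indeed, at a rational point the values of $\eta$ for which $y'$ exists form a half-line or the empty set. By (L1), the endpoint of the half-line is zero or at least $2^{-\mathrm{poly}}$. So it suffices to test one short positive value of $\eta$.

Say that $z$ is *beaten at scale $M$* if $f(x,y')<f(x,y)$ for some $y'\in F_x$ with $\|y'\|\le M$. By continuity and Lemma 1, this holds if and only if there is a short matrix $T$ with

$$(x,M,T(1,x,M))\in F^*\quad\text{and}\quad f(x,T(1,x,M))-f(x,y)<0. \tag{7}$$

For fixed $T$, the first condition depends only on the signs of affine functions of $(x,M)$ with short coefficients. After clearing denominators, the second reads $c_T^T\Lambda(z,M)<0$, where $c_T$ is a short integer vector computable from $T$. Hence there is a short $K'\ge K$ such that all these conditions, for all $T$, are determined by the signs of

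$$c^T\Lambda(z,M),\qquad c\text{ integer},\quad\|c\|_1\le K'. \tag{8}$$

The machine first applies Lemma 2 to $\Lambda(z)$ and $K'$, and puts

$$M_0:=2+K'\|\Lambda(z)\|/\delta.$$

Each expression (8) is a polynomial in $M$ whose nonzero coefficients have absolute values between $\delta$ and $K'\|\Lambda(z)\|$. By Cauchy's bound its sign is constant for $M\ge M_0$. A point beaten at one scale is beaten at all larger scales. Therefore $y$ is a global minimizer if and only if $z\in F$ and $z$ is not beaten at scale $M_0$.

Next the machine applies Lemma 2 to $\Lambda(z,M_0)$ and $K'$. It divides the result by the entry belonging to the monomial $1$, which is positive. Call the resulting rational vector $\tilde w$, and let $(\tilde x,\tilde y,\tilde M)$ be its entries belonging to the monomials of degree one.

All signs (8) are preserved. Thus $z\in F$ if and only if $(\tilde x,\tilde y)\in F$. Likewise, $z$ is beaten at scale $M_0$ if and only if some short $T$ satisfies

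$$(\tilde x,\tilde M,T(1,\tilde x,\tilde M))\in F^*\quad\text{and}\quad c_T^T\tilde w<0.$$

These are two $\Sigma_b^p$ questions about rational data. □

**Remark 4** In general $\tilde w$ is not the lift of any point. This is essential, because no rational point need give the same signs as $z$ to all short quadratic polynomials (see Sect. 5).

### 3.4 Upper bounds

**Proposition 5** *Let $j$ be the critical level. If $j\ge2$, the threshold problem belongs to $\Sigma_{j-1}\mathbb R^{\Sigma_b^p}$ with $b=\max\{1,k-j\}$. This remains true if players $1,\dots,j-1$ have arbitrary rational polynomial objective functions and constraints. If $j=1$, the problem belongs to $\Sigma^p_{k-1}$.*

*Proof* We first show that $F_j$ has a $\Sigma_b$ linear formula of polynomial size. For $j=k$ it is a polyhedron. For $j<k$, the last player has a convex objective function and linear constraints. Its KKT system is then a $\Sigma_1$ linear formula for $S_k$, with complementarity written as disjunctions. This gives a $\Sigma_1$ formula for $F_{k-1}$.

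If $j<i<k$, then $f_i$ is linear. A $\Sigma_m$ formula for $F_i$ expresses $S_i$, by (3), as the conjunction of a $\Sigma_m$ formula and the negation of one. This gives a $\Sigma_{m+1}$ formula for $F_{i-1}$, and the assertion follows by induction.

Let $j\ge2$. By Proposition 3, a real machine with a $\Sigma_b^p$ oracle decides membership in $S_j$, and hence in $F_{j-1}$. Each further use of (3) adds one block of real quantifiers. So $F_1$ is defined by $j-2$ alternating blocks, beginning with a universal one, in front of such a machine. The threshold question adds an existential block. This argument only requires that the machine can evaluate the data of players $1,\dots,j-1$.

Let $j=1$. By (L2), it suffices to show that a positive instance has a short witness. Take $z\in F_1$ with $f_1(z)\le\alpha$, and let $\sigma\subset F_1$ be its $K$-cell, with $K\ge2$ short. By Lemma 2, $\sigma$ contains a short point $z^1$.

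Suppose first that $f_1<\alpha$ somewhere on the closure $\bar\sigma$. Apply Lemma 1 to $\{(M,z'):z'\in\bar\sigma,\ \|z'\|\le M\}$, with parameter $M$. Whether the minimum of $f_1$ on the fibre is below $\alpha$ depends only on the signs of short quadratic polynomials in $M$. It is so for all large $M$, and hence for a short $M$. Lemma 1 then gives a short $z^0\in\bar\sigma$ with $f_1(z^0)<\alpha$. For a suitable short $\eta>0$, the point $z^0+\eta(z^1-z^0)\in\sigma$ is a witness.

Otherwise $z$ minimizes $f_1$ on $\sigma$. Then $z\in A^{f_1}$, in the notation of the proof of Lemma 1 with no parameter $x$ and with $A$ the affine hull of $\sigma$. Lemma 2, with a larger short $K$, gives a short point of $\sigma\cap A^{f_1}$. At this point $f_1$ equals $f_1(z)$. □

## 4 Lower bounds and the classification

### 4.1 Reformulation as a game on compact sets

The quantifiers in (4) range over whole spaces, whereas the players in (3) must attain their optima. Simply truncating the ranges does not work, as the true sentence $\forall x\,\exists y\,(x=0\vee xy=1)$ shows. We therefore change the formula as well as the ranges.

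By a *program* we mean a straight-line program with operations $+,-,\times,\max$ and constants $0,1$. We will use the following *rescaling by $s>0$*.

Arrange the program in layers, with the inputs and constants in layer $0$, so that each operation takes its arguments from the preceding layer. The operation $\max(g,g)$ serves for copying. Multiply layer $0$ by $s$, and multiply the result of every $+$, $-$ or $\max$ in layer $i+1$ by $s^{2^i}$. By induction, every value in layer $i$ is then $s^{2^i}$ times its original value. The new program has polynomial length, and the sign of its output is unchanged. If $s=1/2$ and the original inputs lie in $[0,1]$, all layers take values in $[-1/2,1/2]$ and all intermediate results lie in $[-1,1]$.

A *compact formula* has the form

$$\Theta(w):\qquad\mathsf Q_1v_1\in U_1\cdots\mathsf Q_mv_m\in U_m:\ p(w,v)\le0,$$

where $m$ is bounded, each $U_i$ is a unit cube or the set $\Psi$, and $p$ is a program. Replacing $\exists$ by $\min$ and $\forall$ by $\max$ defines its value $V(w)$. The function $V$ is continuous, and $\Theta(w)$ means $V(w)\le0$. The graph of $V$ has a tame formula, obtained by introducing a variable for each operation of $p$.

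**Lemma 6** *From a compact formula $\Theta(w,x,y)$ one can construct in polynomial time a compact formula $\Theta'(w,C)$ such that, for all real $w$,*

$$\forall x\,\exists y\ \Theta(w,x,y)\iff\exists C\in\mathbb R\ \ \Theta'(w,C).$$

*Here $x,y$ range over whole spaces. The prefix of $\Theta'$ consists of a universal and an existential quantifier over cubes, followed by the prefix of $\Theta$. The truth of $\Theta'$ is preserved when $|C|$ increases.*

*Proof* We claim that, for suitable $N,N'=2^{\mathrm{poly}}$, the left side is equivalent to

$$\exists C\ \forall r\ge1\ \forall\|x\|\le r\ \exists R\in[1,1+C^2r^{N'}]\ \exists\|y\|\le R:\quad rR^NV(w,x,y)\le1. \tag{9}$$

Suppose the left side is false. Then $V(w,x,\cdot)$ is everywhere positive for some $x$. Apply (T2) to

$$\rho_1(R):=1\Big/\min_{\|y\|\le R}V(w,x,y).$$

We obtain $N$, independent of $w$ and $x$, and $C_0>0$ such that $C_0R^NV(w,x,y)\ge1$ whenever $R\ge1$ and $\|y\|\le R$. Any $r>\max\{1,C_0,\|x\|\}$ then refutes (9), whatever $C$ and $N'$ are.

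Suppose the left side is true, and keep this $N$. Fix $r\ge1$. For each $x$ with $\|x\|\le r$ there are $R\ge1$ and $\|y\|\le R$ with $V(w,x,y)\le0$. The inequality $rR^NV<1$ persists in a neighbourhood of $x$ with the same $R$ and $y$. Finitely many such neighbourhoods cover the ball. Consequently

$$\rho_2(r):=\inf\{\bar R\ge1:\ \forall\|x\|\le r\ \exists R\in[1,\bar R]\ \exists\|y\|\le R:\ rR^NV(w,x,y)\le1\}$$

is finite. It is nondecreasing in $r$, and its graph has a tame formula. By (T2), $\rho_2(r)\le C^2r^{N'}$ for some $C$, with $N'$ independent of $w$. This proves the claim.

Now substitute

$$R=1+\lambda C^2r^{N'},\qquad x=r(2\xi-\mathbf 1),\qquad y=R(2\zeta-\mathbf 1),$$

where $\lambda,\xi,\zeta$ range over unit cubes. Then $rR^Np-1$ is a program with $r$ among its inputs. Put $r=1/t$ and rescale by $t$. The input $r$ becomes the constant $1$, so no division remains. Multiply the output by $t$ once more.

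The resulting program $p'$ vanishes for $t=0$ and has the sign of $rR^Np-1$ for $0<t\le1$. Define $\Theta'$ by the prefix $\forall(t,\xi)\,\exists(\lambda,\zeta)$, followed by the prefix of $\Theta$ and the condition $p'\le0$. It expresses the part of (9) after $\exists C$. □

**Proposition 7** *Let $L\in\Sigma_a\mathbb R^{\Sigma_b^p}$. From an input $I$ one can construct in polynomial time a program $p$, unit cubes $U_1,\dots,U_{a-1}$, and a product $U_a$ of a unit cube with a nonempty set $\Psi$ of the form (6), such that*

$$I\in L\iff\min_{u_1\in U_1}\ \max_{u_2\in U_2}\cdots\ p(u_1,\dots,u_a)\le0. \tag{10}$$

*Proof* If $a$ is odd, insert (5) into (4). If $a$ is even, do the same for the negation of (4), using the machine with the opposite answer. In both cases we get $a$ unbounded real blocks, the last one existential, followed by the compact formula $\exists\beta\in\Psi:p_0\le0$.

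Apply Lemma 6 repeatedly to the innermost unbounded pair $\forall\exists$. Each new variable $C$ joins the preceding existential block, if there is one. There are $\lfloor a/2\rfloor$ steps, so the size remains polynomial.

If $a$ is odd, we reach a sentence $\exists u\ \Theta(u)$. Apply (T1) to the set $\{r:\exists u\,(\|u\|\le r\wedge\Theta(u))\}$. It shows that we may put $u=B(2\xi-\mathbf 1)$ with $\xi$ in a unit cube. Merging adjacent existential quantifiers gives (10).

If $a$ is even, we reach $\exists C\ \Theta(C)$. By monotonicity and (T1), we may put $C=B$. The resulting compact sentence has a value $V=\max\min\cdots\min p$, and $I\in L$ if and only if $V>0$. Another use of (T1) gives $B'=2^{2^{\mathrm{poly}}}$ such that $V>0$ implies $V>1/B'$. Hence (10) holds with $1-B'p$ in place of $p$. □

### 4.2 Construction of the lower levels

Let $2\le j\le k$, $a=j-1$ and $b=\max\{1,k-j\}$. Write $x=(z_1,\dots,z_a)$.

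**Proposition 8** *Let $W$ be a subset of a unit cube given by rational linear inequalities, by equations $x_\nu=x_\mu^2$ for $(\mu,\nu)$ in a list $\mathcal E$, and by a condition $\beta\in\Psi$ of the form (6) on a subvector $\beta$ of $x$. One can construct in polynomial time the data of players $j,\dots,k$ and the polyhedron $Z_a$ so that the projection of $F_a$ onto the $x$-space is $W$. All variables lie in $[0,1]$, the functions $f_{j+1},\dots,f_k$ are linear, and $f_j$ is convex if $j<k$.*

*Proof* Put the bounds $0\le z\le1$ into $Z_k$. Add the pair $(\mu,\mu)$ to $\mathcal E$ for each coordinate $x_\mu$ of $\beta$, so that the equations force $\beta$ to be binary.

We construct two kinds of groups of variables. The groups share no variables other than $x$, and their costs for player $j$ are added.

- A *comparator* for $(\mu,\nu)$ has a flag $y$, which is binary at every optimum. The choice $y=1$ is optimal exactly when $x_\nu\le x_\mu^2$, and $y=0$ is optimal exactly when $x_\nu\ge x_\mu^2$.
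- The *evaluator* has a flag $v$. For binary $\beta$ it has an optimum, and at every optimum $v=1$ if $\beta\in\Psi$ and $v=0$ otherwise.

Use one evaluator, and two comparators for each pair in $\mathcal E$. Let $Z_a$ impose the linear inequalities of $W$, the equation $v=1$, and the flag values $1$ and $0$ on the two comparators of each pair. Then $F_a=S_j\cap Z_a$ projects onto $W$. It remains to build the groups.

*Case $j=k$.* Here $b=1$, and the last player has only box constraints. A comparator has variables $y,w$ and cost

$$w^2+2w(1-x_\mu-y)+y(1+x_\nu-y). \tag{11}$$

This is strictly concave in $y$, so $y$ is binary at every minimizer. For $y=0$ the minimum is $0$, attained at $w=0$. For $y=1$ it is $x_\nu-x_\mu^2$, attained at $w=x_\mu$.

The evaluator has the variables $\gamma_1$ and one variable for each gate of $\Gamma$, with $v$ the output gate. For a gate $g$ with inputs $g',g''$, take Rosenberg's polynomial [15]

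$$H_g:=g'g''-2(g'+g'')(1-g)+3(1-g),$$

replacing $g'g''$ by $g'$ if the two inputs are the same variable. At binary points, $H_g=0$ if the gate is evaluated correctly and $H_g\ge1$ otherwise. The cost of the evaluator is

$$v+2\sum_gH_g+\sum_tt(1-t),$$

where $t$ runs over its variables. The cost is strictly concave in each of them, so all minimizers are binary. For binary $\beta$, a correct evaluation costs $v\le1$ and an incorrect one costs at least $2$. Hence $v=\min_{\gamma_1}\Gamma(\beta,\gamma_1)$ at every optimum.

*Case $j<k$.* In the spirit of [11], the last player is used to enforce integrality. For each variable $t$ that is to be binary, it controls a variable $e_t$ with $e_t\le t$ and $e_t\le1-t$, and it minimizes $-\sum_te_t$. Its response is $e_t=\min\{t,1-t\}$. The equations $e_t=0$ are put into $Z_{k-1}$, together with all the constraints listed below. The polyhedra $Z_j,\dots,Z_{k-2}$ impose no constraints.

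A comparator has variables $y,w,w'$ of player $j$, with $y$ binary. Its cost is $w^2+w'$, and its constraints are

$$w\ge x_\mu-y,\qquad w'\ge x_\nu+y-1.$$

The least cost is $x_\mu^2$ for $y=0$ and $x_\nu$ for $y=1$, as required.

In the evaluator, player $j+i-1$ controls the binary block $\gamma_i$, for $i=1,\dots,b$. Player $k-1$ also controls binary gate variables, subject to

$$g\ge1-g',\qquad g\ge1-g'',\qquad g\le2-g'-g''.$$

For binary $\beta$ these constraints force $v=\Gamma(\beta,\gamma)$ and leave $\gamma$ free. The owner of $\gamma_i$ has the cost $v$ for odd $i$ and $-v$ for even $i$. By backward induction in (3), at every optimum

$$v=\min_{\gamma_1}\max_{\gamma_2}\cdots\Gamma(\beta,\gamma).$$

Finally, $f_j=v+\sum(w^2+w')$ is convex. □

### 4.3 The classification

**Theorem 9** *Fix $k\ge2$ and a type (linear, convex or general) for each player of the optimistic, linearly constrained program (3) with rational data. Let $j$ be the critical level.*

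*(i) If $j\ge2$, the threshold problem is complete for $\Sigma_{j-1}\mathbb R^{\Sigma_b^p}$, where $b=\max\{1,k-j\}$.*

*(ii) If $j=1$, it is $\Sigma_{k-1}^p$-complete.*

*Hardness persists when all variables lie in $[0,1]$ and all objective functions other than $f_j$ are linear.*

*Proof* The upper bounds are given by Proposition 5. Hardness in (ii) is Jeroslow's theorem [11]. It also follows from the second evaluator above, with players $1,\dots,k-1$ minimizing $-v,v,-v,\dots$ and with $\alpha=-1$.

For (i), put $a=j-1$, take $L\in\Sigma_a\mathbb R^{\Sigma_b^p}$, and construct the game (10). Rescale $p$ by $1/2$ and introduce a variable in $[-1,1]$ for each intermediate result. These variables are determined by linear inequalities and quadratic equations. In particular, $g=\max(g',g'')$ is expressed by

$$g\ge g',\qquad g\ge g'',\qquad(g-g')(g-g'')=0.$$

Map the new variables affinely to $[0,1]$. Add variables for midpoints and squares, and use the identity

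$$st=2\Big(\frac{s+t}2\Big)^2-\frac{s^2+t^2}2.$$

The only nonlinear equations left have the form $x_\nu=x_\mu^2$.

We obtain a set $W$ as in Proposition 8. It is the graph of a continuous map on $U_1\times\dots\times U_a$, and some affine function $\pi$ equals a fixed positive multiple of $p$ on it.

Let player $i\le a$ control $u_i$, and let player $a$ also control the added variables. Put $f_i=\pi$ for odd $i\le a$ and $f_i=-\pi$ for even $i\le a$. Take $Z_i=\mathbb R^n$ for $i<a$, and the remaining data from Proposition 8.

The sets $U_i$ are nonempty and compact, and $p$ is continuous. So every partial value function of the game is continuous and every optimum is attained. By backward induction, for $i=a,\dots,1$ each history $(u_1,\dots,u_{i-1})$ extends to a point of $S_i$, and at all such points $\pi$ is the same positive multiple of the value of the remaining game. Hence $I\in L$ if and only if some $z\in F_1$ has $f_1(z)\le0$. □

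For two levels, the theorem tells exactly when the usual kinds of reformulation exist.

**Corollary 10** *The threshold problem for (1) is $\exists\mathbb R^{\mathrm{NP}}$-complete. It remains hard when both players range over unit cubes, there are no other constraints, $f$ is affine, and the optimal value is known to be $0$ or at least $1$. It reduces in polynomial time*

*(i) to the threshold problem for single-level polynomial programs if and only if $\mathrm{coNP}\subseteq\exists\mathbb R$;*

*(ii) to that for 0-1 linear bilevel programs if and only if $\exists\mathbb R\subseteq\Sigma_2^p$;*

*(iii) to that for the KKT model of [10] with quadratic $f$ if and only if $\mathrm{NP}=\mathrm{coNP}=\exists\mathbb R$.*

*Proof* Take $j=k=2$ in the construction above, and include $\pi\le0$ among the inequalities of $W$. Terms of the follower's cost that depend only on $x$ can be dropped, so this cost has the form (2).

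For each linear inequality $l(x)\le0$ of $W$, give the follower a further flag $y$ with cost $y(l(x)+1-y)$. This flag is binary at every optimum, and its required value $1$ is optimal exactly when $l(x)\le0$. Replace $Z_1$ by the unit cube, and let $f$ count the flags that differ from their required values. Then $f$ is affine. Its optimal value is $0$ if $W\ne\emptyset$ and at least $1$ otherwise.

The target problems in (i)–(iii) are complete for $\exists\mathbb R$, $\Sigma_2^p$ and NP, respectively. Each of these classes is closed under reductions, intersection, and existential quantification over short bit strings. By (5), every language in $\exists\mathbb R^{\mathrm{NP}}$ has the form

$$\{I:\ \exists\beta\ (I,\beta)\in L_1\cap L_2\},\qquad L_1\in\exists\mathbb R,\quad L_2\in\mathrm{coNP}.$$

Hence such a class contains $\exists\mathbb R^{\mathrm{NP}}$ exactly when it contains both $\exists\mathbb R$ and coNP. □

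**Corollary 11** *For rational data, the following variants are also $\exists\mathbb R^{\mathrm{NP}}$-complete.*

*(i) The threshold problem for (1) with some variables of either player required to be binary. It is hard even for positive semidefinite $Q$.*

*(ii) The pessimistic problem. Here the constraints of (2) define a polytope, and quadratic functions $h_1,\dots,h_m$ are given. The question is whether some $x$ has $S(x)\ne\emptyset$ and $h_i(x,y)\ge0$ for all $y\in S(x)$ and all $i$.*

*Proof* (i) The condition $t=0\vee t=1$ is a linear formula, so Proposition 3 applies with $b=1$. For hardness, use the construction for $j=2$, $k=3$, with the last player replaced by explicit binary restrictions.

(ii) Guess $x$. By Lemma 1, if some $h_i$ is negative at a point of $S(x)$, then it is negative at a point of $S(x)$ of the form $T(1,x)$ with $T$ short. The feasibility of such rules, the comparison of their follower costs, and the signs of the $h_i$ are all determined by the signs of short linear forms in $\Lambda(x)$.

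Replace $\Lambda(x)$ by the vector of Lemma 2. Binary search with an NP oracle finds a feasible rule of least follower cost, or shows that no rule is feasible. One further query decides whether some feasible rule of the same cost makes some $h_i$ negative. This proves membership.

For hardness, keep only the evaluator of the case $j=k$. Let the $h_i$ express $v=1$, $\pi\le0$, and the linear inequalities and quadratic equations of $W$. □

## 5 Illustrative examples

*An irrational solution.* Let the leader choose $x\in[0,1]$. Give the follower two copies of (11) with $x_\mu=x$ and $x_\nu=1/2$, and let the leader minimize $(1-y_1)+y_2$. The optimal value $0$ is attained only at $x=1/\sqrt2$. In contrast, $(y,w)=(0,0)$ and $(y,w)=(1,x)$ are KKT points of (11) for every $x$. The KKT model therefore attains the value $0$ at every $x$.

No rational number satisfies $2x^2-1=0$, so rounding $x$ changes the follower's answer. The lifted vector $\Lambda(x)=(1,1/\sqrt2,1/2)$ can nevertheless be rounded. For each $K$, the vector $(1,\tilde x,1/2)$ preserves all signs in Lemma 2 once the rational number $\tilde x$ is close enough to $1/\sqrt2$.

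*Failure of exact penalization.* The method of [10] starts from an exact penalty. A chain of squares, similar to the one in [2], shows what happens for a global follower. Let the leader minimize $-x_0$ over $x_0,\dots,x_n\in[0,1]$ with $x_n=0$. For each $i<n$, use (11) with $(x_\mu,x_\nu)=(x_i,x_{i+1})$ and require its flag to be $0$. Feasibility means $x_i^2\le x_{i+1}$, so the optimal value is $0$.

Now take $x_i=t^{2^i}$ for $i<n$, and set all follower variables to zero. This response is a KKT point whose optimality gap is $t^{2^n}$, and the leader's value is $-t$. Letting $t\to0$ shows that no penalty $\tau\cdot\mathrm{gap}^\theta$ with $\theta>2^{-n}$ is exact, even over the KKT set.

## 6 Conclusion

We have determined the complexity of the optimistic threshold problem for linearly constrained quadratic programs with any fixed number of levels and any assignment of the three types of objective function. For two levels, passing from the follower's KKT points to its global solutions raises the complexity from NP to exactly $\exists\mathbb R^{\mathrm{NP}}$. The global follower lets the leader impose polynomial equations and coNP conditions, and Proposition 3 shows that it adds nothing beyond these.

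The results concern exact optimality at the lower levels, and they do not separate any of the classes involved. The upper bound also uses the fact that the follower's Hessian and constraint matrix do not depend on the leader. Without this assumption the decision rules become rational functions and the quadratic lifting no longer applies. We leave that case open.
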